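\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}

\title{The Randomness-Utility Trade-off in\\ Answering Differentially Private Queries Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM} showed that, in every norm, $d$ queries can be answered privately with error $O(d/\eps)$ from $O(\log d)$ expected random bits. Their mechanism sees all the true answers before it releases any. We ask what happens when each answer is due before the next query arrives. We determine the optimal error, up to constant factors, for every budget of $k$ bits with $C\log d\le k\le d$.

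For $\eps$-DP and sensitivity in any symmetric norm, the optimal error per query is $\Theta(d/(\eps\varphi(k)))$, where $\varphi(k)$ is the norm of a vector with $k$ ones. In particular, for fixed $p<\infty$, achieving $\ell_p$-error $O(d/\eps)$ online takes $\Omega(d)$ bits. For linear queries under $(\eps,\delta)$-DP, the optimal error is $\Theta\big(\frac d\eps\min\{1,\sqrt{\log(1/\delta)/k}\}\big)$. Our mechanisms run in polynomial time. One of them answers $d$ linear queries under $\eps$-DP with the optimal $\ell_\infty$-error $O(d/\eps)$ and $O(\log d)$ bits, which \cite{GKKM} left open for efficient mechanisms even offline.
\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy (DP) \cite{DMNS} needs randomness, and the standard mechanisms draw fresh noise for every number they publish. Canonne, Su and Vadhan \cite{CSV} found that this is wasteful: $d$ linear queries can be answered with $k\ge \log d+O(1)$ expected random bits and error $\tilde O(d^2/(k\eps))$. Ghentiyala \cite{Ghe} obtained nearly the same trade-off in polynomial time, and Kalinin and Pagh \cite{KP} refined his approach. Ghentiyala et al.\ \cite{GKKM} then removed the trade-off. For any function of sensitivity one in any norm, they achieve error $O(d/\eps)$ in that norm with $O(\log d)$ bits.

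Their mechanism samples a cell of a multi-scale secluded partition of $\R^d$. The first coordinate of its output can therefore depend on the last coordinate of the true answer. Often that coordinate does not yet exist, since an agency must publish this month's statistic before it collects next month's data \cite{DNPR}. The cost of answering online has been studied in terms of error \cite{BSU,NTU}. For our problem that cost is zero when randomness is free, because additive noise can be drawn in advance. This leads to our question:
\begin{quote}\centering\slshape
Does the randomness-utility trade-off come back\\ when the queries must be answered one at a time?
\end{quote}

\subsection{Our Results}

It does come back, to an extent that depends on the norm through a simple formula. For a symmetric norm $\|\cdot\|_K$, let $\varphi(k)$ be the norm of a vector with $k$ ones and $d-k$ zeros. The \emph{mean error} of a mechanism is its expected absolute error, averaged over the $d$ answers. In this subsection, $\eps\le1$ and $C\log d\le k\le d$ for an absolute constant $C$.

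\begin{theorem}[Informal; see Theorems~\ref{thm:pure} and~\ref{thm:lbpure} and Corollary~\ref{cor:lp}]\label{thm:i1}
For functions of sensitivity one in a symmetric norm, the optimal worst-case mean error of an online $\eps$-DP mechanism with randomness complexity $k$ is
\[ \Theta\Big(\frac{d}{\eps\,\varphi(k)}\Big). \]
For $\ell_p$-sensitivity, the optimal expected $\ell_p$-error is $\Theta\big(\frac d\eps (d/k)^{1/p}\big)$, uniformly in $p\in[1,\infty]$.
\end{theorem}

For every fixed $p<\infty$, the accuracy that costs $O(\log d)$ bits offline \cite{GKKM} thus costs $\Omega(d)$ bits online. At $p=\infty$, which covers linear queries, the trade-off vanishes. Since our mechanism is efficient, this case is new even offline.

\begin{theorem}[Informal; see Corollary~\ref{cor:lp}]
There is a polynomial-time online $\eps$-DP mechanism for $d$ linear queries with expected $\ell_\infty$-error $O(d/\eps)$ and randomness complexity $O(\log d)$.
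\end{theorem}

This error is optimal even with unlimited randomness \cite{HT,SU}. The efficient mechanism of \cite{GKKM} has error $O((d\log d)/\eps)$, and removing the logarithm is posed there as an open problem.

Approximate DP allows error $O(\sqrt{d\log(1/\delta)}/\eps)$ for linear queries. Online, every improvement over $d/\eps$ must be paid for in random bits.

\begin{theorem}[Informal; see Theorems~\ref{thm:approx} and~\ref{thm:lbapprox}]\label{thm:i3}
For $\delta\le(\eps/d)^2$, the optimal mean error of an online $(\eps,\delta)$-DP mechanism for $d$ linear queries with randomness complexity $k$ is
\[ \Theta\Big(\frac d\eps\cdot\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{k}}\Big\}\Big). \]
\end{theorem}

The upper bound improves the $\tilde O(d^{3/2}/(k\eps))$ of \cite{CSV,Ghe} by a factor of about $\sqrt{d/k}$. The lower bound shows that no online mechanism can close the gap of about $\sqrt d$ at polylogarithmic randomness that is pointed out in \cite{GKKM}. Theorems~\ref{thm:i1} and~\ref{thm:i3} can be read in the same way: \emph{with $k$ random bits, the online error for $d$ queries is $d/k$ times the unconstrained error for $k$ queries.}

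The earlier lower bounds we know of are $\log d-O(1)$ bits for $d$ queries at high privacy \cite{CSV}, and $\Omega(1/(\eps\alpha))$ private bits for a single query with error $\alpha$ \cite[Theorem 4]{KP}. The latter bound and the dithered Laplace mechanism of \cite{KP} anticipate the case $p=1$ of Theorem~\ref{thm:i1}. Adding up single-query bounds, however, gives at most $k=\Omega(d/(\eps\alpha))$. The correct exponent on $d/(\eps\alpha)$ is $p$ in Theorem~\ref{thm:i1} and $2$ in Theorem~\ref{thm:i3}.

\subsection{Technical Overview}

\paragraph{Shifting and Rounding.}
We start from the approach of \cite{Ghe,KP}, whose random shift goes back to work on derandomization \cite{SZ,HK}. Rescale the answers, shift them all by one random amount, add noise of scale $k/d$, and round to integers. Typically only $O(k)$ coordinates lie close enough to an integer for the noise to matter, so the output has entropy $O(k)$. The difficulty is privacy. Near a corner of the output cube, or far outside the cube, all $d$ coordinates contribute to the privacy loss.

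\paragraph{Our Algorithm.}
We track a Lipschitz quantity $\Phi$, the \emph{congestion}, which measures how many of the coordinates so far lie near integers. As in the sparse vector technique \cite{DNRRV}, we halt when $\Phi$ approaches a hidden random threshold $B\approx k$. We then restart with a new shift. The main new idea is that \emph{the hidden threshold also sets the noise scale}, which is $B/d$. (A hidden random scale, without a threshold, underlies the $K$-norm mechanism \cite{HT}.)

To compare neighboring inputs, we raise $B$ by $\Theta(\eps)$. This pays for all the threshold tests in the usual way. It also widens the noise, which pays for every coordinate whose output is far from the truth, however many there are. What remains are the coordinates near an integer, and the threshold test guarantees that there are only $O(B)$ of those.

\paragraph{Lower Bounds.}
If the entropy is $k$, a typical output $y$ on a random input $x$ has probability $2^{-O(k)}$. An online mechanism must fix its decision boundaries before it sees $x_i$. So if its error is $\alpha$, then $x_i$ lands within $\Delta$ of a boundary with probability $\Omega(\Delta/\alpha)$. We take $\Delta=\Theta(\alpha k/d)$ and push $8k$ such coordinates across their boundaries, one round at a time, as in online tampering attacks \cite{EMM}. This moves $x$ by only $O(\Delta\varphi(k))$, but it reduces the probability of $y$ to $2^{-8k}$.

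\paragraph{Approximate DP.}
For the upper bound, we publicly flag the noisy values that fall near an integer and charge privacy loss only to the flags. This is an application of the target-charging idea of Cohen and Lyu \cite{CL}; see also \cite{BSU}. For the lower bound, we show that in each round the product of the entropy and the squared Hellinger influence of a random record is roughly at least $1/\alpha^2$. Both quantities add up over rounds, and the Cauchy--Schwarz inequality gives the square root.

\section{Preliminaries}

Throughout, $d$ exceeds a sufficiently large absolute constant, $k\in[d]$ is an integer, and $\log$ and the entropy $H$ are in base two. We write $Z=(Z_1,\dots,Z_d)$ for independent random variables with density $\frac12e^{-|z|}$.

\subsection{Symmetric Norms}

A norm $\|\cdot\|_K$ on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in the absolute value of each coordinate. Hence $\varphi$ is nondecreasing and subadditive. For $S\subseteq[d]$, zeroing the coordinates outside $S$, taking absolute values, and averaging over the permutations of $S$ gives
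\begin{equation}\label{eq:avg}
\frac1{|S|}\sum_{i\in S}|v_i|\le\frac{\|v\|_K}{\varphi(|S|)}\le\frac{\|v\|_K}{\varphi(k)}\qquad\text{whenever }|S|\ge k.
\end{equation}

\subsection{Online Differential Privacy}

A dataset $X=(X_1,\dots,X_d)$ is fixed in advance and revealed over $d$ rounds. We wish to release $f(X)\in\R^d$, where $f_i$ depends only on $X_{\le i}$. Given a symmetric neighbor relation $\sim$ on datasets, $f$ has \emph{sensitivity one} if $\|f(X)-f(X')\|_K\le1$ for all $X\sim X'$.

\begin{definition}
A mechanism $\cM$ is \emph{online} if it outputs its $i$th answer before it sees $X_{i+1}$. It is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(X)\in E]\le e^\eps\Pr[\cM(X')\in E]+\delta$ for all $X\sim X'$ and all events $E$, and \emph{$\eps$-DP} if this holds with $\delta=0$. Its \emph{mean error} is $\sup_X\frac1d\E\|\cM(X)-f(X)\|_1$. Its \emph{randomness complexity} is the supremum over $X$ of the expected number of random bits it reads.
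\end{definition}

The \emph{output entropy} $\sup_XH(\cM(X))$ is at most the randomness complexity \cite{KY}, and our lower bounds are stated for output entropy. An online mechanism with discrete outputs satisfies
\begin{equation}\label{eq:factor}
\Pr[\cM(X)=y]=\prod_{i=1}^d\cM(y_i\mid X_{\le i},y_{<i}),
\end{equation}
where the conditional laws are defined arbitrarily on histories of probability zero.

Two instances will be important.
\begin{itemize}
\item \emph{Linear queries.} Here $X\in[0,1]^{n\times d}$, and the column $X_i$ lists the values of the $i$th query on the $n$ records. The answer $f_i(X)$ is the sum of this column, and neighbors differ in one row. The $\ell_\infty$-sensitivity is one.
\item \emph{The identity instance for $\|\cdot\|_K$.} Here $X=x\in\R^d$, $f(x)=x$, and $x\sim x'$ if $\|x-x'\|_K\le1$. A mechanism for this instance can be run on the values of any $f$ of sensitivity one, so this is the hardest such $f$.
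\end{itemize}

We use two standard facts \cite{DR}. Under adaptive composition, the parameters $\eps$ and $\delta$ add. For datasets joined by $\Delta$ neighbor steps, an $(\eps,\delta)$-DP mechanism satisfies the DP inequality with parameters $(\Delta\eps,\Delta e^{\Delta\eps}\delta)$ (group privacy).

\subsection{Restarting and Sampling}

A \emph{phase} is an online procedure that starts in some round $i_0$ with fresh randomness. It answers consecutive rounds until it halts or answers round $d$. Its \emph{transcript} is a sequence of symbols that determines its answers and where it stopped.

\begin{lemma}\label{lem:restart}
Suppose that, from every starting round, a phase with parameters $(\eps',\delta')$ has an $(\eps',\delta')$-DP transcript, and on every input it answers all remaining rounds with probability at least $1/2$. Run phases $j=1,2,\dots$ with parameters $(\eps,\delta)/(j(j+1))$, starting each at the first unanswered round. The resulting mechanism is $(\eps,\delta)$-DP. If a nonnegative cost has conditional expectation at most $j^{O(1)}c$ in phase $j$, given the earlier phases, then its expected total is $O(c)$.
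\end{lemma}
\begin{proof}
Phase $j$ is started with probability at most $2^{1-j}$. This gives the cost bound and almost sure termination. For privacy, apply composition to the first $J$ phases and let $J\to\infty$.
\end{proof}

We cannot afford even one random bit per round. We therefore sample each transcript from a single uniform real number, using the interval algorithm of Han and Hoshi \cite{HH}.

\begin{lemma}\label{lem:sample}
Let $\Pi$ be a random sequence of at most $d+1$ positive integers, no possible value of which is a proper prefix of another. Write $|\pi|$ for the sum of a sequence $\pi$. Suppose that the probability of any prefix $\pi$ can be computed to within $2^{-n}$ in time $\poly(T,n,|\pi|)$, from the data available when its last symbol is due. Suppose also that every fixed moment of $|\Pi|$ is $\poly(T)$. Then $\Pi$ can be sampled exactly and online, with $H(\Pi)+O(1)$ random bits and $\poly(T)$ time in expectation.
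\end{lemma}
\begin{proof}
Assign $[0,1)$ to the empty prefix. Split the interval of each prefix among its one-symbol extensions, in order, with lengths equal to their probabilities. Let $U$ be uniform in $[0,1)$. To produce the next symbol, compare $U$ with the right endpoints of the extensions in turn, until one exceeds $U$. Each endpoint is a sum of at most $|\Pi|$ prefix probabilities.

To make a comparison when $n$ bits of $U$ have been read, compute the endpoint to within $2^{-n}$. If the two approximations differ by more than $2^{1-n}$, the comparison is decided. Otherwise $U$ is within $2^{2-n}$ of the endpoint, and we read another bit.

No endpoint used lies in the interior of the final interval $I$. Given $\Pi$, the distance from $U$ to the boundary of $I$ is $V|I|/2$, with $V$ uniform in $[0,1]$. So the number of bits read is $N\le\log(1/|I|)+\log(1/V)+4$, and $\E N\le H(\Pi)+O(1)$.

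The running time is $\poly(T,N,|\Pi|)$. Kraft's inequality for the unary encoding gives $\sum_\pi2^{-|\pi|}\le1$ over the possible values of $\Pi$. Hence $\Pr[\log(1/|I|)>|\Pi|+j]\le2^{-j}$, and every fixed moment of $N$ is $\poly(T)$.
\end{proof}

\section{Shifted Grids}

Let $g(u)$ be the distance from $u\in\R$ to the nearest integer. A \emph{random shift} is a uniform element $s$ of $\{0,\frac1d,\dots,\frac{d-1}d\}$.

\subsection{Congestion}

\begin{definition}
For $J\subseteq[d]$, the \emph{congestion} of $u\in\R^J$ is
\[ \Phi(u)=\max\Big(\{0\}\cup\Big\{\frac{|S|}{80}-\frac d{|S|}\sum_{i\in S}g(u_i)\ :\ S\subseteq J,\ |S|\ge k\Big\}\Big). \]
\end{definition}

Congestion can be computed by sorting the values $g(u_i)$, and it does not decrease when coordinates are added. Since $g$ is $1$-Lipschitz, \eqref{eq:avg} gives, for $v\in\R^d$,
\begin{equation}\label{eq:lip}
|\Phi(u+v_J)-\Phi(u)|\le d\,\|v\|_K/\varphi(k).
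\end{equation}

We first show that low congestion means that few coordinates are near integers.

\begin{lemma}\label{lem:soft}
If $B\ge\max\{k,\Phi(u)\}$, then $\sum_{i\in J}e^{-d\,g(u_i)/(2B)}\le240B$.
\end{lemma}
\begin{proof}
For $x\ge0$, let $N(x)$ be the number of $i$ with $d\,g(u_i)\le2Bx$. If $N(x)\ge k$, taking these indices as $S$ gives $N(x)/80-2Bx\le B$. So $N(x)\le80B(1+2x)$ in all cases. The sum equals $\int_0^\infty N(x)e^{-x}\,dx\le240B$.
\end{proof}

Next, most shifts make the congestion small. The proof is the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:shift}
For every $x\in\R^J$ and a random shift $s$, we have $\Pr[\Phi(x-s\one)>1]\le1/4$.
\end{lemma}
\begin{proof}
View the $x_i$ and the shifts as points of the circle $\R/\Z$. Call $s$ \emph{bad} if $\Phi(x-s\one)>1$. In that case, some $m>80$ of the $x_i$ have average distance less than $m/(80d)$ from $s$. Put $r_s=m/(40d)>1/d$. By Markov's inequality, the closed arc of radius $r_s$ around $s$ contains $x_i$ for at least $m/2=20dr_s$ indices $i$.

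Go through the bad shifts in decreasing order of $r_s$, and keep a shift if its arc is disjoint from the arcs already kept. The kept radii sum to at most $1/20$. Every bad shift lies within $2r_s$ of some kept $s$, and at most $4dr_s+1\le5dr_s$ shifts lie that close to $s$. So at most $d/4$ shifts are bad.
\end{proof}

\subsection{Rounded Laplace Noise}

For $\lambda>0$, $u\in\R$ and $z\in\Z$, let
\[ q_\lambda(u,z)=\Pr\big[\lfloor u+Z_1/\lambda\rfloor=z\big]. \]
This is positive and continuously differentiable in $(u,\lambda)$. The next lemma is the core of the privacy proof. Its second bound does not depend on $z$: moving $u$ while widening the noise costs almost nothing, unless $u$ is near an integer.

\begin{lemma}\label{lem:kernel}
With $q=q_\lambda(u,z)$,
\[ \frac{|\partial_u\ln q|}{\lambda}\le1\qquad\text{and}\qquad\frac{|\partial_u\ln q|}{\lambda}+\lambda\,\partial_\lambda\ln q\le2e^{-\lambda g(u)/2}. \]
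\end{lemma}
\begin{proof}
Write $g=g(u)$. Since $a\le2\sinh(a/2)$, we have
\begin{equation}\label{eq:sinh}
ae^{-a}\le e^{-a/2}(1-e^{-a})\qquad\text{for }a\ge0.
\end{equation}

(i) \emph{Case $u\in[z,z+1]$.} Let $a_1=\lambda g$ and $a_2=\lambda(1-g)\ge a_1$. Then $q=\frac12(1-e^{-a_1})+\frac12(1-e^{-a_2})$. Therefore
\[ \frac{|\partial_uq|}\lambda=\tfrac12(e^{-a_1}-e^{-a_2})\le\tfrac12e^{-a_1}(1-e^{-a_2})\le e^{-a_1}q. \]
By \eqref{eq:sinh}, $\lambda\,\partial_\lambda q=\frac12(a_1e^{-a_1}+a_2e^{-a_2})\le e^{-a_1/2}q$. Both bounds follow.

(ii) \emph{Case $u\notin[z,z+1]$.} Let $a\ge g$ be the distance from $u$ to this interval. Then $q=\frac12e^{-\lambda a}(1-e^{-\lambda})$, so $|\partial_u\ln q|=\lambda$. By \eqref{eq:sinh},
\[ 1+\lambda\,\partial_\lambda\ln q=1-\lambda a+\frac{\lambda e^{-\lambda}}{1-e^{-\lambda}}\le e^{-\lambda a}+e^{-\lambda/2}\le2e^{-\lambda g/2}.\qedhere \]
\end{proof}

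\subsection{Entropy of Rounding}

The following is a version of the entropy bound for dithering in \cite[Lemma 3]{KP}, for Laplace noise and without the logarithmic factor.

\begin{lemma}\label{lem:entropy}
Fix $x\in\R^d$. Let $s$ be a random shift and let $B>0$ be random, with $s,B,Z$ independent. Put $u_i=x_i-s$ and $\tilde u_i=u_i+BZ_i/d$. Let $F_i$ be the indicator that $g(\tilde u_i)\le B/d$. Then
\[ H\big((\lfloor\tilde u_i\rfloor,F_i)_{i\in[d]}\ \big|\ s,\lceil B\rceil\big)=O(\E\lceil B\rceil). \]
\end{lemma}
\begin{proof}
An integer random variable $W$ with $\E|W|\le\mu$ has entropy $O(\sqrt\mu)$. Indeed, the geometric distribution maximizes entropy for a given mean, so $H(|W|)\le\log(1+\mu)+\mu\log(1+1/\mu)=O(\sqrt\mu)$. The sign adds at most $\min\{1,\mu\}$.

Condition on $s$ and on $\lceil B\rceil=\beta$. Write $g_i=g(u_i)$ and $W_i=\lfloor\tilde u_i\rfloor-\lfloor u_i\rfloor$. For $j\ge1$ we have $\Pr[|W_i|\ge j]\le e^{-(g_i+j-1)d/\beta}$, so $\E|W_i|\le(1+\beta/d)e^{-dg_i/\beta}$. Also $\E F_i\le e^{1-dg_i/\beta}$. Thus $(W_i,F_i)$ has entropy $O(\sqrt{1+\beta/d}\cdot e^{-dg_i/(2\beta)})$.

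For each integer $j\ge0$, at most two shifts have $dg_i\in[j,j+1)$. Hence $\E_s\,e^{-dg_i/(2\beta)}\le\min\{1,6\beta/d\}$. Averaged over $s$, the entropy of $(W_i,F_i)$ is therefore $O(\beta/d)$. Now sum over $i$ and average over $\beta$.
\end{proof}

\section{Online Mechanism for any Symmetric Norm}

In running times, we take the answers $f_i(X)$ and all parameters to be rational, and $T$ bounds their bit lengths and the time to evaluate $f$. If $\varphi(k)$ is irrational, the algorithm may use any rational number in $[\varphi(k)/2,\varphi(k)]$ in its place.

\begin{theorem}\label{thm:pure}
Let $\eps>0$ and $\log d+3\le k\le d$. Let $f$ have sensitivity one in a symmetric norm $\|\cdot\|_K$. There is an online mechanism $\cM$ that (i) is $\eps$-DP, (ii) satisfies
\[ \E\|\cM(X)-f(X)\|'=O\Big(\frac d{\eps\,\varphi(k)}\Big)\cdot\Big(\|\one\|'+\frac kd\,\E\|Z\|'\Big) \]
for every $X$ and every symmetric norm $\|\cdot\|'$, (iii) has randomness complexity $O(k)$, and (iv) has expected running time $\poly(d,1/\eps,T)$.
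\end{theorem}

In particular, the mean error is $O(d/(\eps\varphi(k)))$. So is the expected $\ell_\infty$-error when $k\le d/\log d$. To use at most $k$ bits, as in Theorem~\ref{thm:i1}, run the mechanism with $k$ reduced by a constant factor. By subadditivity, this changes $\varphi(k)$ by at most a constant factor.

\begin{corollary}\label{cor:lp}
Let $1\le p\le\infty$, and let $\eps$ and $k$ be as above. If $f$ has $\ell_p$-sensitivity one, there is an online mechanism satisfying (i), (iii) and (iv) with expected $\ell_p$-error $O(\frac d\eps(d/k)^{1/p})$. In particular, linear queries can be answered with expected $\ell_\infty$-error $O(d/\eps)$ and $O(\log d)$ bits.
\end{corollary}
\begin{proof}
Let $a=\min\{p,\log d\}$. Then $\E\|Z\|_p\le(d\,\E|Z_1|^a)^{1/a}=O(a\,d^{1/p})$. Apply Theorem~\ref{thm:pure} with $k'=\min\{k,\lfloor d/a\rfloor\}$. The error is $O(\frac d\eps(d/k')^{1/p})$, and $(k/k')^{1/p}\le(2a)^{1/a}=O(1)$.
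\end{proof}

The mechanism of Theorem~\ref{thm:pure} runs Algorithm~\ref{alg:pure} with the restarts of Lemma~\ref{lem:restart}. The transcript of a phase consists of $s$, the integers $z_i$, and the symbol $\bot$ if the phase halts. The threshold $B$ is \emph{not} part of the transcript. The pseudocode defines the law of the transcript, which we sample using Lemma~\ref{lem:sample}.

\begin{algorithm}[h]
\caption{Hidden-Threshold Rounding (one phase)}\label{alg:pure}
\begin{algorithmic}
\State \textbf{Parameters:} $\eps$, $k$, starting round $i_0$
\State $\theta\gets\eps/500$ and $\rho\gets d/(\theta\varphi(k))$
\State Draw a random shift $s$
\State Draw $B$ with $\Pr[B=k+j\theta]=(1-2^{-\theta})2^{-j\theta}$ for $j=0,1,2,\dots$
\For{$i=i_0,\dots,d$}
\State $u_i\gets f_i(X)/\rho-s$ and $\Phi_i\gets\Phi(u_{i_0},\dots,u_i)$
\State With probability $\min\{1,2^{\Phi_i-B}\}$, record $\bot$ and \textbf{halt}
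\State $z_i\gets\lfloor u_i+BZ_i/d\rfloor$
\State \textbf{answer} $\rho\,(z_i+s)$
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $\Pr[B\ge k+t]\le2^{-t}$ for all $t\ge0$, whatever the value of $\theta$. Hence $\E\lceil B\rceil=k+O(1)$ and $H(\lceil B\rceil)=O(1)$.

\subsection{Privacy}

\begin{lemma}
The transcript of Algorithm~\ref{alg:pure} is $\eps$-DP.
\end{lemma}
\begin{proof}
Fix $X\sim X'$ and a transcript. Let $s$ be its shift and $R$ its set of answered rounds. Let $u=f(X)/\rho-s\one$ and $v=(f(X')-f(X))/\rho$, so that $\|v\|_K\le\theta\varphi(k)/d$. Write $\mu$ for the law of $B$. On input $X$, the transcript has probability
\begin{equation}\label{eq:transcript}
\frac1d\sum_B\mu(B)\cdot\prod_{i\in R}\big(1-2^{\Phi_i-B}\big)_+\cdot\min\{1,2^{\Phi_\tau-B}\}\cdot\prod_{i\in R}q_{d/B}(u_i,z_i).
\end{equation}
Here $\tau$ is the halting round, and the factor containing it is omitted if the phase does not halt. We show that the term for $B+\theta$ on input $X'$ is at least $e^{-\eps}$ times the term for $B$ on input $X$. Summing over $B$ then proves the lemma. We may assume that the latter term is positive, so that $\Phi(u_R)\le B$.

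\emph{The threshold factors.} We have $\mu(B+\theta)=2^{-\theta}\mu(B)$. By \eqref{eq:lip}, each difference $\Phi_i-B$ decreases by an amount in $[0,2\theta]$. So the factors $(1-2^{\Phi_i-B})_+$ do not decrease, and the halting factor is multiplied by at least $2^{-2\theta}$.

\emph{The noise factors.} For $t\in[0,1]$, set $u(t)=u+tv$, $B(t)=B+t\theta$ and $\lambda(t)=d/B(t)$. By \eqref{eq:lip}, $\Phi(u(t)_R)\le B(t)$ for all $t$.

Let $r_i=(d|v_i|/\theta-1)_+$. By \eqref{eq:avg}, any $k$ of the numbers $d|v_i|/\theta$ sum to at most $k$. Hence fewer than $k$ of them exceed $1$, and $\sum_ir_i\le k$. Writing $q_i=q_{\lambda(t)}(u_i(t),z_i)$, both parts of Lemma~\ref{lem:kernel} together give
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\ln q_i
&\ge-\frac\theta{B(t)}\Big(\frac{d|v_i|}\theta\cdot\frac{|\partial_u\ln q_i|}\lambda+\lambda\,\partial_\lambda\ln q_i\Big)\\
&\ge-\frac\theta{B(t)}\Big(r_i+2e^{-d\,g(u_i(t))/(2B(t))}\Big).
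\end{align*}
Summing over $i\in R$ and applying Lemma~\ref{lem:soft},
\[ \frac{\mathrm d}{\mathrm dt}\sum_{i\in R}\ln q_i\ge-\frac\theta{B(t)}\big(k+480B(t)\big)\ge-481\theta. \]
Altogether, the term is multiplied by at least $2^{-3\theta}e^{-481\theta}\ge e^{-\eps}$.
\end{proof}

\subsection{Utility}

\begin{lemma}
Algorithm~\ref{alg:pure} halts with probability at most $1/2$. The vector of its errors, with zeros in the rounds it does not answer, has expected norm $O(\rho)\cdot(\|\one\|'+\frac kd\E\|Z\|')$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shift} and monotonicity of $\Phi$, with probability at least $3/4$ every $\Phi_i$ is at most $1$. In that case the phase halts with probability at most $d\,2^{1-k}\le1/4$. The error in an answered round $i$ is at most $\rho(1+B|Z_i|/d)$. The second claim follows because $\|\cdot\|'$ is monotone, $B$ is independent of $Z$, and $\E B=O(k)$.
\end{proof}

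In phase $j$ we have $\rho=O(j^2d/(\eps\varphi(k)))$. So Lemma~\ref{lem:restart} gives parts (i) and (ii) of Theorem~\ref{thm:pure}.

\subsection{Randomness Complexity and Running Time}

\begin{lemma}\label{lem:cost}
The transcript of Algorithm~\ref{alg:pure} can be sampled online with $O(k)$ random bits and $\poly(d,1/\eps,T)$ time in expectation.
\end{lemma}
\begin{proof}
Define $z_i$ by the same formula for all $i\in[d]$. The transcript is determined by $s$, the halting round (if any), and $z$. By Lemma~\ref{lem:entropy}, its entropy is at most
\[ \log d+\log(d+1)+H(\lceil B\rceil)+H(z\mid s,\lceil B\rceil)=O(k). \]

It remains to check the hypotheses of Lemma~\ref{lem:sample}. Number the shifts from $1$ to $d$. In round $i$, number $\bot$ first and then the integers in order of distance from $\lfloor u_i\rfloor$. Then $|\Pi|=O(d+B\|Z\|_1/d)$, which has polynomially bounded moments. The probability of a prefix has the form \eqref{eq:transcript} and involves only data already received. Dropping the terms with $B>k+n+1$ changes it by at most $2^{-n-1}$. This leaves $O(1+(n+1)/\theta)$ terms, each a product of $O(d)$ elementary factors in $[0,1]$. These can be evaluated to the required precision in polynomial time.
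\end{proof}

Lemma~\ref{lem:restart} now gives parts (iii) and (iv), which completes the proof of Theorem~\ref{thm:pure}.

\section{Online Mechanism for Approximate DP}

When $k<\log(1/\delta)$, Theorem~\ref{thm:pure} already gives the upper bound in Theorem~\ref{thm:i3}. For larger $k$ we prove the following.

\begin{theorem}\label{thm:approx}
Let $0<\eps\le1$, $0<\delta\le1/2$ and $\max\{\log d,\log(1/\delta)\}\le k\le d$. Let $f$ have $\ell_\infty$-sensitivity one. There is an online mechanism that (i) is $(\eps,\delta)$-DP, (ii) has mean error $O(\frac d\eps\sqrt{\log(1/\delta)/k})$, (iii) has randomness complexity $O(k)$, and (iv) has expected running time $\poly(d,1/\eps,T)$. If $k\le d/\log d$, the bound in (ii) also holds for the expected $\ell_\infty$-error.
\end{theorem}

We run Algorithm~\ref{alg:approx} with restarts. Its transcript consists of $s$ and the pairs $(z_i,F_i)$.

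\begin{algorithm}[h]
\caption{Flagged Rounding (one phase)}\label{alg:approx}
\begin{algorithmic}
\State \textbf{Parameters:} $\eps$, $\delta$, $k$, starting round $i_0$
\State $L\gets\lceil\log(1/\delta)\rceil$, \ $\sigma\gets\eps/\big(80\lceil\sqrt{L\max\{k,L\}}\,\rceil\big)$, \ $w\gets k/d$, \ $\rho\gets1/(w\sigma)$
\State Draw a random shift $s$
\For{$i=i_0,\dots,d$}
\State $u_i\gets f_i(X)/\rho-s$ and $\tilde u_i\gets u_i+wZ_i$
\State $z_i\gets\lfloor\tilde u_i\rfloor$; set the flag $F_i\gets1$ if $g(\tilde u_i)\le w$, and $F_i\gets0$ otherwise
\State \textbf{answer} $\rho\,(z_i+s)$, and \textbf{halt} if $F_{i_0}+\dots+F_i=6k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy}

We give a direct proof of the target-charging bound \cite{CL} that we need.

\begin{lemma}
The transcript of Algorithm~\ref{alg:approx} is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Fix $X\sim X'$, the shift $s$, and a round $i$. Let $P$ and $Q$ be the laws of $(z_i,F_i)$ on the two inputs. Since $u_i$ changes by at most $w\sigma$, we have $e^{-\sigma}P\le Q\le e^\sigma P$. Let $p=\Pr_P[F_i=1]$, and let $o=(\lfloor u_i\rfloor,0)$, where $u_i$ is computed from $X$.

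We claim that $1-P(o)\le4p$. If $g(u_i)\le w$, then $p\ge\Pr[0\le Z_i\le1]>1/4$. Otherwise, an outcome other than $o$ means that $\tilde u_i$ has left the interval $(\lfloor u_i\rfloor+w,\lfloor u_i\rfloor+1-w)$. By memorylessness, it then overshoots by at most $2w$, and so is flagged, with probability $1-e^{-2}$. This proves the claim.

Let $\gamma=Q/P-1$. Then $\E_P\gamma=0$ and $|\gamma|\le2\sigma$, so $|P(o)\gamma(o)|\le2\sigma(1-P(o))$. It follows that
\[ \E_P\gamma^2\le8\sigma^2(1-P(o))\le32\sigma^2p. \]
Put $t=2L/\eps$, so that $t\ge1$ and $t\sigma\le1/40$. Taylor's theorem gives $(1+\gamma)^{-t}\le1-t\gamma+2t^2\gamma^2$. With $\kappa=256t^2\sigma^2\le1$, we obtain
\[ \E_P\big[(P/Q)^te^{-\kappa F_i}\big]\le1+64t^2\sigma^2p-(1-e^{-\kappa})e^{-t\sigma}p\le1. \]
The running product of the quantities $(P/Q)^te^{-\kappa F_i}$ is therefore a supermartingale. A transcript has at most $6k$ flags, so its log-likelihood ratio $\ell$ satisfies $\E e^{t\ell}\le e^{6k\kappa}\le e^L$ on input $X$. Hence $\Pr[\ell>\eps]\le e^{L-t\eps}=e^{-L}\le\delta$.
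\end{proof}

\subsection{Utility, Randomness Complexity and Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For a fixed value of $Z_i$, at most $2k+1$ of the $d$ shifts flag round $i$. So the expected number of flags is at most $2k+1$, and a phase halts with probability at most $1/2$. Lemma~\ref{lem:restart} therefore applies and gives (i).

The error in round $i$ is at most $\rho(1+k|Z_i|/d)$, and in phase $j$ we have $\rho=j^{O(1)}\cdot O(\frac d\eps\sqrt{\log(1/\delta)/k})$. Since $\E\|Z\|_\infty=O(\log d)$, both error bounds follow.

By Lemma~\ref{lem:entropy} with $B=k$, the transcript has entropy $\log d+O(k)$. A prefix probability is $1/d$ times a product of Laplace measures of unions of at most two intervals. Number the pairs $(z,F)$ in order of $|z-\lfloor u_i\rfloor|$. Then Lemma~\ref{lem:sample} applies as in Lemma~\ref{lem:cost} and gives (iii) and (iv).
\end{proof}

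\section{Lower Bounds}

The bounds in this section place no restriction on running time or memory.

\subsection{Pure DP for any Symmetric Norm}

\begin{theorem}\label{thm:lbpure}
Let $0<\eps\le1$ and $1\le k\le d$. Every online $\eps$-DP mechanism for the identity instance of a symmetric norm with output entropy at most $k$ has mean error $\Omega(d/(\eps\varphi(k)))$.
\end{theorem}
\begin{proof}
Let $\alpha\in(0,\infty)$ be an upper bound on the mean error of such a mechanism $\cM$. Suppose first that $k\le d/128$. Put $D=\lfloor d/(128k)\rfloor$ and $\Delta=32\alpha/D$. Let $t_1,\dots,t_d$ be independent and uniform in $[2D]$. Let $x_i=t_i\Delta$ and $y\sim\cM(x)$, and let $\cF_i$ be generated by $(x_{\le i},y_{\le i})$. Since $\cM$ is online, $t_i$ is independent of $\cF_{i-1}$.

\emph{A second input.} We define $x'$ round by round, so that $x'_i$ is $\cF_i$-measurable. For $j\in[2D+1]$, let $a_i(j)$ be the answer that has probability greater than $1/2$ under $\cM(\,\cdot\mid(x'_{<i},j\Delta),y_{<i})$. If there is no such answer, let $a_i(j)=\bot$. Call round $i$ a \emph{hit} if $y_i\ne a_i(j)$ for some $j\in\{t_i,t_i+1\}$. At each of the first $8k$ hits, set $x'_i=j\Delta$ for the smaller such $j$. In all other rounds, set $x'_i=x_i$.

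Let $N$ be the number of hits. If $N\ge8k$, then by \eqref{eq:factor},
\begin{equation}\label{eq:hits}
\Pr[\cM(x')=y]\le2^{-8k}\qquad\text{and}\qquad\|x-x'\|_K\le\Delta\varphi(8k)\le8\Delta\varphi(k),
\end{equation}
where the probability refers to a fresh run of $\cM$, with $x'$ and $y$ held fixed.

\emph{Hits are frequent.} Condition on $\cF_{i-1}$, which fixes the function $a_i$. Given $t_i=j$, let $h(j)$ be the probability of a hit, and let $b(j)$ be the probability that $|y_i-x_i|\ge D\Delta/2$. Let $h_i$ and $b_i$ be their averages over $j\in[2D]$. We claim that for every $t\in[D]$,
\[ \sum_{j=t}^{t+D}h(j)+b(t)+b(t+D)\ge1. \]
If $a_i(j)=\bot$ or $a_i(j)\ne a_i(j+1)$ for some $j\in[t,t+D-1]$, then $h(j)=1$. Otherwise $a_i(t)=a_i(t+D)$ is a real number. It is at distance at least $D\Delta/2$ from $j\Delta$ for some $j\in\{t,t+D\}$, and then $h(j)+b(j)\ge1$. This proves the claim. Averaging over $t$ gives $2Dh_i+2b_i\ge1$.

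\emph{A good outcome.} Each of the following events has probability at most $1/4$, by Markov's inequality.
\begin{itemize}
\item $\sum_ib_i>d/4$. Here $\E\sum_ib_i\le2\alpha d/(D\Delta)=d/16$.
\item $\sum_ih_i\ge32k$ and $N<8k$. Since $(1-h_i/2)e^{h_i/2}\le1$, we have $\E[2^{-N}e^{\sum_ih_i/2}]\le1$, and the probability is at most $2^{8k}e^{-16k}$.
\item The output $y$ has probability less than $2^{-4k}$ under $\cM(x)$. Here we use the entropy bound.
\end{itemize}
Fix an outcome outside all three events. Then $\sum_ih_i\ge d/(4D)\ge32k$, so $N\ge8k$. By \eqref{eq:hits} and group privacy, $2^{4k}\le e^{\eps(8\Delta\varphi(k)+1)}$. Hence $\Delta\ge k/(8\eps\varphi(k))$, and
\[ \alpha=\frac{D\Delta}{32}\ge\frac d{2^{16}\,\eps\,\varphi(k)}. \]

Finally, suppose that $k>d/128$. With $f$ the vector of column sums, $X\mapsto\varphi(d)\cdot\cM(f(X)/\varphi(d))$ is an online $\eps$-DP mechanism for linear queries. Theorem~\ref{thm:lbapprox} below, with $\delta=0$, gives $\varphi(d)\alpha=\Omega(d/\eps)$. Since $\varphi(d)\le128\varphi(k)$, we are done.
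\end{proof}

\subsection{Approximate DP for Linear Queries}

Here the mechanism sees whole columns, so it may treat different records differently.

\begin{theorem}\label{thm:lbapprox}
Let $0<\eps\le1$, $0\le\delta\le(\eps/d)^2$, $\log d\le k\le d$ and $n\ge d/\eps$. Every online $(\eps,\delta)$-DP mechanism for $d$ linear queries on $n$ records with output entropy at most $k$ has mean error
\[ \Omega\Big(\frac d\eps\cdot\min\Big\{1,\sqrt{\frac{\log(1/\delta)}k}\Big\}\Big). \]
\end{theorem}

For discrete distributions, let $\TV(P,Q)=\frac12\sum_y|P(y)-Q(y)|$ and $\Hel(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The usual comparison between these two distances improves when the entropy is small.

\begin{lemma}\label{lem:tv}
$\TV(P,Q)\le2\sqrt{H(P)\Hel(P,Q)}+\Hel(P,Q)$.
\end{lemma}
\begin{proof}
Let $o$ be a most likely outcome of $P$. Then $1-P(o)\le\log(1/P(o))\le H(P)$. Write $\eta(y)=|\sqrt{P(y)}-\sqrt{Q(y)}|$. Since $P-Q$ sums to zero,
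\[ \TV(P,Q)\le\sum_{y\ne o}|P(y)-Q(y)|\le\sum_{y\ne o}\big(2\sqrt{P(y)}\,\eta(y)+\eta(y)^2\big). \]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

We next analyze a single round. Let $D\ge1$ be an integer and $m=4D-1$. Let $\pi$ be the permutation-invariant distribution on $\{0,1\}^m$ under which the Hamming weight $|\xi|$ is uniform in $\{0,\dots,m\}$.

Two runs on neighboring datasets have different histories, so they may use unrelated rules in the current round. We handle this by comparing two inputs of one run with a single input of the other. This is the ``phantom run'' idea that Banihashem et al.\ \cite{BBEGH} use for the adaptive composition of replicable algorithms.

\begin{lemma}\label{lem:round}
For $\xi\in\{0,1\}^m$ and $r\in[m]$, let $A(\xi)$ and $A_r(\xi)$ be discrete distributions on $\R$, where $A_r(\xi)$ does not depend on $\xi_r$. For $\xi\sim\pi$ and an independent uniform $r$, let
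\[ b=\Pr_{\xi,\,y\sim A(\xi)}\big[\,|y-|\xi||\ge D/2\,\big],\qquad U=\E\,H(A(\xi)),\qquad h=\E\Hel(A(\xi),A_r(\xi)). \]
Then $(1-4b)/(16D)\le2\sqrt{2Uh}+2h$.
\end{lemma}
\begin{proof}
Give each edge $e=\{\xi,\xi'\}$ of the hypercube the weight $\nu(e)=\min\{\pi(\xi),\pi(\xi')\}/m$. Write $\TV(e)$ and $\Hel(e)$ for the distances between $A(\xi)$ and $A(\xi')$. We bound $\sum_e\nu(e)\TV(e)$ from both sides.

\emph{Lower bound.} The edges between Hamming weights $j$ and $j+1$ all have the same value of $\nu$, and their total is $\min\{j+1,m-j\}/(m(m+1))$. This is at least $1/(16D)$ for $D\le j\le3D-2$. Let $\tau_j$ be the average of $\TV(e)$ over these edges, and let $b(j)$ be the probability in the definition of $b$, conditioned on $|\xi|=j$.

Let $D\le t<2D$. The sets $\{y:|y-t|<D/2\}$ and $\{y:|y-t-D|<D/2\}$ are disjoint. So the triangle inequality along a uniformly random maximal chain gives
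\[ \sum_{j=D}^{3D-2}\tau_j\ge\sum_{j=t}^{t+D-1}\tau_j\ge1-b(t)-b(t+D). \]
The average of the right side over $t$ is at least $1-4b$. Hence $\sum_e\nu(e)\TV(e)\ge(1-4b)/(16D)$.

\emph{Upper bound.} If $e=\{\xi,\xi'\}$ has direction $r$, then $A_r(\xi)=A_r(\xi')$, and so
\[ \Hel(e)\le2\Hel(A(\xi),A_r(\xi))+2\Hel(A(\xi'),A_r(\xi')). \]
Each pair $(\xi,r)$ belongs to exactly one edge, and that edge has $\nu(e)\le\pi(\xi)/m$. Hence $\sum_e\nu(e)\Hel(e)\le2h$. In the same way, $\sum_e\nu(e)H(A(\xi_e))\le U$, where $\xi_e$ is the lower endpoint of $e$. Lemma~\ref{lem:tv} and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbapprox}]
Set
\[ L=\min\Big\{k,\ \ln\frac1\delta,\ \frac d{2000^2}\Big\},\qquad\Delta=\Big\lfloor\frac L{8\eps}\Big\rfloor,\qquad D=\Big\lfloor\frac d{2000\sqrt{kL}}\Big\rfloor,\qquad m=4D-1. \]
Since $d$ is large, $L\ge\ln d$ and $\Delta,D\ge1$. Also $m\le d$ and $m\Delta\le d/\eps$. We have $D\Delta=\Omega(\frac d\eps\sqrt{L/k})$, which is the claimed bound. So suppose for contradiction that the mean error is at most $D\Delta/64$.

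As in \cite{SU}, we replicate rows. Given $X\in\{0,1\}^{m\times d}$, repeat each row $\Delta$ times, pad with zero rows, run the mechanism, and divide its answers by $\Delta$. This defines an online mechanism $\cM$ on $m$ rows with output entropy at most $k$ and mean error at most $D/64$. By group privacy, it is $(L/8,\Delta e^{L/8}\delta)$-DP.

\emph{An influential row.} Draw the columns of $X$ independently from $\pi$, and let $Y\sim\cM(X)$. Let $\cF_i$ be generated by $(X_{\le i},Y_{\le i})$. Since $\cM$ is online, $X_i$ is independent of $\cF_{i-1}$. A superscript $r$ will mean that row $r$ is set to zero. In round $i$, apply Lemma~\ref{lem:round} to
\[ A(\xi)=\cM(\,\cdot\mid(X_{<i},\xi),Y_{<i}),\qquad A_r(\xi)=\cM(\,\cdot\mid(X^r_{<i},\xi^r),Y_{<i}). \]
This gives $\cF_{i-1}$-measurable quantities $b_i$, $U_i$ and $h_i=\frac1m\sum_rh_i(r)$, where $h_i(r)=\E_\xi\Hel(A(\xi),A_r(\xi))$.

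By the chain rule, $\E\sum_iU_i=H(Y\mid X)\le k$. By the error bound, $\E\sum_ib_i\le d/32$. So with probability at least $1/2$, both $\sum_iU_i\le4k$ and $\sum_ib_i\le d/8$. In that case, summing Lemma~\ref{lem:round} over the rounds and applying the Cauchy--Schwarz inequality shows that $h=\sum_ih_i$ satisfies
\[ 62\sqrt{kL}\le\frac d{32D}\le6\sqrt{kh}+2h. \]
Since $L\le k$, this forces $h\ge16L$. Hence there is a fixed row $r$ such that
\begin{equation}\label{eq:row}
\Pr\Big[\sum_ih_i(r)\ge16L\Big]\ge\frac1{2m}.
\end{equation}

\emph{A distinguishing event.} Let $P$ be the law of $(X,\cM(X))$ and $Q$ the law of $(X,\cM(X^r))$. Put $\Lambda=Q/P$ on the support of $P$. By \eqref{eq:factor}, $\Lambda$ is a product of one ratio per round. Under $P$, given $\cF_{i-1}$, the square root of the $i$th ratio has expectation $1-h_i(r)/2\le e^{-h_i(r)/2}$. Therefore
\[ \E_P\Big[\sqrt\Lambda\cdot e^{\frac12\sum_ih_i(r)}\Big]\le1. \]
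So the event in \eqref{eq:row} and the event $\Lambda\ge e^{-8L}$ occur together with probability at most $e^{-4L}$. Let $E$ be the set of points in the support of $P$ with $\Lambda<e^{-8L}$. Then $P(E)\ge\frac1{2m}-e^{-4L}$ and $Q(E)\le e^{-8L}$.

On the other hand, privacy for each fixed $X$ gives $P(E)\le e^{L/8}(Q(E)+\Delta\delta)$. Multiplying by $m$, we obtain
\[ \frac12\le m(e^{-4L}+e^{-7L})+m\Delta e^{L/8}\delta\le\frac2{d^3}+\frac d\eps\,\delta^{7/8}\le\frac2{d^3}+\frac1{d^{3/4}}, \]
which is false for large $d$.
\end{proof}

\subsection{Adaptive Inputs}

Our upper bounds on randomness assume that the input is fixed in advance. This assumption cannot be dropped.

\begin{observation}
Let $\eps\le1$, and let $\cM$ be an online $\eps$-DP mechanism for an identity instance, with finite mean error. An adversary who chooses $x_i$ after seeing $y_{<i}$ can force $\cM$ to read $\Omega(d)$ random bits in expectation.
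\end{observation}
\begin{proof}
Fix a history of positive probability, and let $x_i$ range over the integer multiples of $1/\varphi(1)$. The probability of the history does not depend on $x_i$. So, by privacy, an answer with conditional probability above $3/4$ at one value has conditional probability above $3/(4e)>1/4$ at the adjacent values. If every value had such an answer, all these answers would coincide, and the error would be unbounded. The adversary therefore picks a value that has no such answer. Every output then has probability at most $(3/4)^d$, and the entropy is at least $d\log(4/3)$.
\end{proof}

\section{Conclusion and Open Questions}

We determined the online randomness-utility trade-off, up to constant factors, for pure DP in every symmetric norm and for approximate DP with linear queries. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lbpure} concerns the hardest function of a given sensitivity. For sums of $\ell_p$-bounded vectors with $1<p<\infty$, a mechanism that inspects individual records might do better. What is the trade-off there?
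\item Is there a formula for norms that are not symmetric, where the order of the coordinates matters?
\item If the queries arrive in $r$ batches, how does the randomness complexity move from the offline bound at $r=1$ to ours at $r=d$?
\end{itemize}

\section*{AI Disclosure Statement}
This paper, including its proofs, was written by an AI model. The proofs have not been refereed or formally verified.

\end{document}
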